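\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\GC}{\mathsf{GC}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{PAC-learning of free-fermionic states is \NP-hard\\ at every accuracy, even improperly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free-fermionic states are easy to simulate, but fitting one to measured correlation functions can be hard. Bittel, Mele, Eisert and Leone proved that this task is \NP-hard for $2$- and $4$-body Majorana correlators when the tolerated error $\eps$ is below $0.07\%$. They asked whether it helps to allow a non-Gaussian hypothesis. We prove that their consistency problem for $4$-body correlators is \NP-hard at every accuracy $\eps<1$. This range is optimal, since the maximally mixed state always achieves $\eps=1$. We also answer their question. For every $\eps<1$ there is a constant $k$ such that, unless $\mathsf P=\NP$, no efficient learner can fit the exact $k$-body correlators of a free-fermionic state to accuracy $\eps$, whatever family of quantum states it uses as hypotheses. Together with a simple algorithm, this shows that the smallest error achievable in polynomial time is $1-k^{-\Theta(1)}$. For exact data with $k=4$, proper learning is hard for all $\eps<1/4$, and improper learning is hard at a constant accuracy.
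\end{abstract}

\section{Introduction}

A quantum experiment usually returns an incomplete list of expectation values. A common next step is to look for a classically tractable state that explains the list, and to use that state for predictions. For fermions, the standard choice is a free-fermionic, or Gaussian, state~\cite{ST22}.

Bittel, Mele, Eisert and Leone~\cite{BMEL25} showed that this step is intractable in the worst case. Their \textsf{Gaussian Consistency} problem asks whether some Gaussian state reproduces given Majorana correlators to within $\eps$. They proved it \NP-hard for correlators of at most four Majorana operators and a constant $\eps$ below $7\cdot10^{-4}$. With six Majorana operators their constant is at most $1.6\%$. This leaves two ways to avoid the hardness. One could accept a coarser fit, or one could fit a state from a richer family, such as mixtures of Gaussian states or tensor networks.

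We show that neither works in general. The consistency problem is hard for $4$-body correlators at every nontrivial accuracy. For correlators of a larger constant weight, it is hard even to tell exactly Gaussian data from data that no quantum state fits appreciably better than the maximally mixed state.

\subsubsection*{Implications for PAC-learning of quantum states}

In Aaronson's \emph{probably approximately correct} (PAC) model~\cite{Aar07}, a learner sees observables drawn from an unknown distribution, labelled by their expectation values, and returns a hypothesis state. Any state that fits $O(n)$ samples generalizes, so the computational question is how to find one. For stabilizer states and Pauli observables this takes polynomial time~\cite{Roc18}. For Gaussian states, Ref.~\cite{BMEL25} rules out \emph{proper} learners, whose hypothesis is Gaussian. Its proof applies Wick's theorem to the hypothesis, and the improper case is posed there as an open problem.

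We resolve this problem with reductions whose soundness holds against every density matrix. Unless $\mathsf P=\NP$, Gaussian states are not efficiently PAC-learnable in the sense of Yoganathan~\cite{Yog19}, which is the notion of improper learning used in Ref.~\cite{BMEL25}.

\subsubsection*{Other notions of learning}

A learner who chooses the measurements can reconstruct a Gaussian state efficiently~\cite{BMEL24}. Hardness is known for learning from occupation-number samples~\cite{Nie23} and for finding the Slater determinant closest to an arbitrary state at high precision~\cite{PZD26}. PAC-learning from noisy single-shot outcomes is as hard as learning parities with noise, already for stabilizer states~\cite{GL22}. In our learning results the observables are prescribed, and the labels are exact expectation values of a Gaussian state.

\subsubsection*{Further related works}

Deciding whether local data come from \emph{some} state is \textsf{QMA}-hard at inverse-polynomial precision~\cite{LCV07,BG22,KRR26}. At constant precision, Kurkin, Molteni and Dunjko~\cite{KMD26} prove that it is hard to construct a sampler matching the exact three-bit parity moments of a distribution; see also Ref.~\cite{CFR26}. These results allow a general source of data. Ours must be Gaussian. The reduction has to write down its correlators exactly without knowing the \NP{} witness, and it cannot hide the witness by mixing, because mixtures of Gaussian states need not be Gaussian. To our knowledge, the bounds of Ref.~\cite{BMEL25} were the best known for the Gaussian problems.

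Several of our tools are borrowed. The Label Cover reduction adapts the noisy parity test and decoding of H{\aa}stad~\cite{Has01}, with delocalized particles supplying the noise. Our replication lemma is a Gaussian case of the principle that mean-field theory is accurate at high degree~\cite{BH16,KZE24}. The $4$-body gadgets use Kitaev's four-Majorana qubit and his coupling of Majorana operators to static signs~\cite{Kit06}. Spreading a defect along a chain is familiar from chained Bell inequalities~\cite{BC90}. The passage to learners uses a selection argument of Selman~\cite{Sel79}.

\subsubsection*{Organization}

Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:overview} states the results, and Section~\ref{sec:discussion} describes what remains open. Section~\ref{sec:prelim} collects known facts and defines the learning models. The proofs are in Section~\ref{sec:proofs}.

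\subsection{Setup}\label{sec:setup}

\textbf{Majorana observables.} Consider $n$ modes with Majorana operators $\gamma_1,\dots,\gamma_{2n}$. For a nonempty set $S=\{j_1<\dots<j_{2r}\}\subseteq[2n]$, put $M_S=i^{-r}\gamma_{j_1}\cdots\gamma_{j_{2r}}$. We call $P=\pm M_S$ a \emph{test} of \emph{weight} $|S|$, and $\ev P_\sigma=\Tr(P\sigma)$ an $|S|$-body correlator. The parity of mode $j$ is $Z_j=M_{\{2j-1,2j\}}$, which is the Pauli $Z$ operator under the Jordan--Wigner map. A \emph{$Z$-string} is a product of such parities, up to a sign.

\medskip\noindent\textbf{Training sets.} A training set $\T$ is a finite list of pairs $(P,y)$, where $P$ is a test and $y\in[-1,1]$ is a rational label. The sign of a test can always be moved into its label. We write
\[
\err(\sigma)=\max_{(P,y)\in\T}|\ev P_\sigma-y|,\qquad
\opt(\T)=\min_{\sigma}\err(\sigma),\qquad
\opt_{\rm G}(\T)=\min_{\sigma\text{ Gaussian}}\err(\sigma).
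\]
The maximally mixed state is Gaussian and has $\ev P=0$ for every test. Hence $\opt\le\opt_{\rm G}\le1$.

\subsection{Overview of the main results}\label{sec:overview}

We use the two-threshold form of the problem of Ref.~\cite{BMEL25}. The single-threshold form is the case $\eps_1=\eps_2$.

\begin{problem}[\textsf{Gaussian Consistency}, $\GC(k,\eps_1,\eps_2)$]\leavevmode
\begin{itemize}
\item \textbf{Instance:} A training set $\T$ of weight at most $k$.
\item \textbf{Promise:} The data are physical, that is, $\opt(\T)=0$.
\item \textbf{Output:} YES if $\opt_{\rm G}(\T)\le\eps_1$, and NO if $\opt_{\rm G}(\T)>\eps_2$.
\end{itemize}
\end{problem}

Our first result extends the hardness theorem of Ref.~\cite{BMEL25} to the full range of accuracies.

\begin{theorem}[Hardness at every accuracy]\label{th:every}
Let $\eps\in(0,1)$ be rational and put $c=\frac12\min\{\eps,1-\eps\}$. Then $\GC(4,\eps,\eps+c^2/4)$, and hence $\GC(4,\eps,\eps)$, is \NP-hard. This holds even if every test has the form $Z_aZ_b$.
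\end{theorem}

The idea is to repeat each mode many times. A Gaussian state then behaves like a product state, and the labels become bilinear inequalities between magnetizations. Five such inequalities can forbid three signs from being equal. Both parameters are optimal: $\eps\ge1$ is trivial, and weight $2$ gives a semidefinite program~\cite{BMEL25}.

For learning, the relevant case is $\eps_1=0$, where YES instances are exactly Gaussian. Throughout, $C$ is a sufficiently large absolute constant and
\[
k(\eps)=\left\lceil\Big(\frac{2}{1-\eps}\Big)^{C}\right\rceil .
\]

\begin{theorem}[Hardness with exactly Gaussian data]\label{th:exact}
The problem $\GC(k,0,\eps)$ is \NP-hard
\begin{enumerate}
\item[(a)] for $k=4$ and every $\eps\in[0,1/4)$;
\item[(b)] for every $\eps\in[0,1)$ and $k=k(\eps)$.
\end{enumerate}
\end{theorem}

In both theorems, the data of every constructed instance come exactly from a mixture of Gaussian states. If we drop the promise of physical data, the NO case can exclude all states.

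\begin{theorem}[Hardness against arbitrary states]\label{th:any}
For training sets of weight at most $k$, it is \NP-hard to distinguish $\opt_{\rm G}(\T)=0$ from $\opt(\T)>\eps$
\begin{enumerate}
\item[(a)] for $k=4$ and $\eps=1/400$;
\item[(b)] for every $\eps\in[0,1)$ and $k=k(\eps)$.
\end{enumerate}
In (b), all tests are $Z$-strings, and the YES data come from a Slater determinant.
\end{theorem}

\begin{proof}[Proof sketch of (b)]
Give each vertex of a Label Cover instance one block of $L$ modes per symbol. Encode a symbol by one particle spread evenly over its block. Block parities are then deterministic and can check the constraints. Multiply a random parity check by one $Z$ from every block of a vertex. For any satisfying assignment the expectation is exactly $1-2/L$, so the labels are known in advance. A configuration can pass the parity checks by making many blocks odd, but each odd block costs a factor $1-2/L$. A configuration with few odd blocks can be decoded to an assignment. So in the NO case the average of all tests has small operator norm.
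\end{proof}

The learning models in the next statement are defined in Section~\ref{sec:pac}.

\begin{corollary}[Proper and improper PAC-learning]\label{cor:learn}
Unless $\mathsf P=\NP$, fermionic Gaussian states have
\begin{enumerate}
\item[(i)] no efficient proper learner for weight $4$ at any accuracy $\eps<1/4$;
\item[(ii)] no efficient learner, proper or not, for weight $4$ at accuracy $1/2000$;
\item[(iii)] no efficient learner, proper or not, for weight $k(\eps)$ at accuracy $\eps$, for any $\eps\in[0,1)$.
\end{enumerate}
Unless $\mathsf{RP}=\NP$, the following also holds.
\begin{enumerate}
\item[(iv)] For all $\eps\in[0,1)$ and $\delta\in(0,1/2)$ there is a constant weight for which no $(\eps,\delta)$-weak learner exists. That is, no efficient learner reaches accuracy $\eps$ on even a $\frac12+\delta$ fraction of the observables.
\end{enumerate}
\end{corollary}

In the results for exact data, the weight has to grow as $\eps\to1$.

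\begin{theorem}[Learning at bounded weight]\label{th:alg}
For every $k\ge2$, Gaussian states have an efficient learner for weight $k$ at accuracy $1-1/(128k)$, and an efficient proper learner at accuracy $1-(128k)^{-k/2}$.
\end{theorem}

So if $\mathsf P\ne\NP$, the best accuracy of an efficient learner for weight $k$ is $1-k^{-\Theta(1)}$.

\subsection{Discussion and open questions}\label{sec:discussion}

The states behind Corollary~\ref{cor:learn}(iii) and (iv) are tensor products of $W$ states and empty modes, on consecutive blocks. They are matrix product states of bond dimension two, so both conclusions also hold for that class under Pauli measurements. The positive result for low entanglement in Ref.~\cite{Yog19} does not cover these states, because it assumes polynomial Schmidt rank across every bipartition.

Three questions remain open. First, we have not found the exact threshold for learning from $4$-body data. For proper learners it is at least $1/4$ and strictly below $1$, and our constant for improper learners is much smaller. Second, we have not determined the exponent in $1-k^{-\Theta(1)}$. Third, our hypotheses are quantum states, as in Refs.~\cite{Aar07,Yog19,BMEL25}. At constant weight this requirement is needed, since otherwise a table of the observed labels becomes a good predictor after $n^{O(k)}$ samples. We do not address predictors that are not states when the weight is unbounded.

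\section{Preliminaries}\label{sec:prelim}

\subsection{Fermionic Gaussian states}

We use the following standard facts~\cite{ST22}. The correlation matrix of a state is the real antisymmetric matrix with entries $\Gamma_{jl}=\ev{-i\gamma_j\gamma_l}$ for $j\ne l$. Its operator norm satisfies $\|\Gamma\|\le1$, so each row has Euclidean norm at most one. Conversely, every real antisymmetric $\Gamma$ with $\|\Gamma\|\le1$ belongs to exactly one Gaussian state. Slater determinants, including the occupation basis states, are Gaussian.

\begin{lemma}[Wick's theorem]
In a Gaussian state, $\ev{M_S}=\Pf(\Gamma_S)$, where $\Gamma_S$ is the principal submatrix on $S$.
\end{lemma}

Both sides change sign when two indices are exchanged, so the indices may be listed in any order. The singular values of $\Gamma_S$ come in equal pairs, and $|\Pf(\Gamma_S)|$ is the product of one value from each pair.

\subsection{Constraint satisfaction problems and \NP-hardness}

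It is \NP-hard to decide whether a graph is $3$-colourable~\cite{GJS76}. It is also \NP-hard to decide whether a $3$-uniform hypergraph has a $2$-colouring with no monochromatic edge~\cite{Lov73}. We need two gap problems as well.

\begin{lemma}[Gap $3$-SAT~\cite{Has01}]\label{le:sat}
For formulas with three literals per clause, it is \NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/9$ of the clauses.
\end{lemma}

A \emph{Label Cover} instance $G$ is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[R]\to[R]$ for each edge. An assignment $x:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(x_u)=x_v$. Let $\val(G)$ be the largest fraction of edges that one assignment satisfies.

\begin{lemma}[Gap Label Cover~\cite{ALMSS98,Raz98}]\label{le:lc}
There is a constant $C_0$ such that for every $s\in(0,1/2]$ and some $R\le s^{-C_0}$, it is \NP-hard to distinguish $\val(G)=1$ from $\val(G)\le s$.
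\end{lemma}

\begin{lemma}[Selection, after~\cite{Sel79}]\label{le:select}
Suppose that a polynomial-time algorithm, given two Boolean formulas of which exactly one is satisfiable, names the satisfiable one. Then $\mathsf P=\NP$. If the algorithm is randomized and succeeds with probability at least $2/3$, then $\mathsf{RP}=\NP$.
\end{lemma}

\begin{proof}
Stop the algorithm at its time bound, so that it names a formula on every input. In the randomized case, amplify by majority vote. Given a formula, compare the two restrictions of its first variable and keep the one named. This preserves satisfiability. Repeat until all variables are fixed, and accept if the resulting assignment satisfies the formula.
\end{proof}

\subsection{Background on PAC-learning of quantum states}\label{sec:pac}

\begin{definition}[Efficient learner]\label{def:learner}
An efficient learner for weight $k$ at accuracy $\eps$ is a pair of deterministic polynomial-time algorithms.
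\begin{itemize}
\item The first receives a training set of weight at most $k$ with $\opt_{\rm G}=0$. It returns a string that describes, in any format, a state $\sigma$ with $\err(\sigma)\le\eps$.
\item The second, the evaluator, receives this string and any test $P$ of weight at most $k$. It returns $\ev P_\sigma$ to any prescribed constant additive precision.
\end{itemize}
The learner is proper if $\sigma$ is Gaussian and is given by its correlation matrix.
\end{definition}

The definitions in Refs.~\cite{Yog19,BMEL25} demand more, namely success at every accuracy, so our hardness results apply to them. We assume nothing about the output on data that are not Gaussian. It need not even describe a state.

\begin{definition}[Weak learner]
An $(\eps,\delta)$-weak learner for weight $k$ receives independent samples $(P,\ev P_\rho)$. Here $\rho$ is an unknown Gaussian state, and $P$ follows an unknown distribution $\mathcal D$ on tests of weight at most $k$. In randomized polynomial time, and with probability at least $2/3$, it returns a description of a state $\sigma$ with
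\[
\Pr_{P\sim\mathcal D}\big[\,|\ev P_\sigma-\ev P_\rho|\le\eps\,\big]\ge\tfrac12+\delta .
\]
It has an evaluator as in Definition~\ref{def:learner}.
\end{definition}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Reduction to product states}

In a Gaussian state, a test cannot be strongly correlated with many disjoint tests of weight two.

\begin{lemma}\label{le:mono}
Let $P$ be a test of weight at most $k$, and let $Q_1,\dots,Q_N$ be tests of weight $2$. Suppose that all $N+1$ index sets are pairwise disjoint. Then every Gaussian state satisfies
\[
\sum_{j=1}^N\big|\ev{PQ_j}-\ev P\ev{Q_j}\big|\le k^2/2 .
\]
\end{lemma}

\begin{proof}
Let $P=\pm M_S$ and $Q_j=\pm M_{\{b,b'\}}$. Expand the Pfaffian for $\ev{PQ_j}$ over perfect matchings. Those that pair $b$ with $b'$ sum to $\ev P\ev{Q_j}$. Those that pair $b$ with $p\in S$ and $b'$ with $q\in S$ sum to $\pm\Gamma_{pb}\Gamma_{qb'}\Pf(\Gamma_{S\setminus\{p,q\}})$, and this Pfaffian has modulus at most one. Therefore
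\[
\big|\ev{PQ_j}-\ev P\ev{Q_j}\big|\le\sum_{p,q\in S}|\Gamma_{pb}|\,|\Gamma_{qb'}|\le\frac k2\sum_{p\in S}\big(\Gamma_{pb}^2+\Gamma_{pb'}^2\big).
\]
Sum over $j$, and use that each row of $\Gamma$ has norm at most one.
\end{proof}

Suppose that the modes are partitioned into \emph{cells}. Call a training set \emph{cellular} if each test either lies in one cell, or is a product $PQ$ with $P$ in one cell and $Q$ of weight $2$ in another. A \emph{product Gaussian state} is a Gaussian state whose correlation matrix is block diagonal over the cells. In such a state $\ev{PQ}=\ev P\ev Q$. Let $\opt_\times(\T)$ be the least error of a product Gaussian state.

\begin{lemma}[Replication]\label{le:rep}
Fix $\xi>0$. From a cellular training set $\T$ one can compute in polynomial time a training set $\T'$ of the same weight such that
\[
\opt_\times(\T)-\xi\le\opt_{\rm G}(\T')\le\opt_\times(\T).
\]
If a mixture of product Gaussian states fits $\T$ exactly, then a mixture of Gaussian states fits $\T'$ exactly.
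\end{lemma}

\begin{proof}
Let $k$ be the largest weight in $\T$, and make $N=\lceil|\T|k^2/\xi\rceil$ copies of each cell. Replace a one-cell entry $(P,y)$ by the entries $(P^{(i)},y)$ for all $i\in[N]$. Replace a two-cell entry $(PQ,y)$ by the entries $(P^{(i)}Q^{(j)},y)$ for all $i,j\in[N]$.

Given a product Gaussian state for $\T$, repeat each block of its correlation matrix $N$ times. Every copied test then has the expectation of the original test. This proves the upper bound. Doing the same to each component of a mixture proves the last claim.

For the lower bound, take any Gaussian state for $\T'$. Choose one copy of each cell, uniformly and independently. By Lemma~\ref{le:mono}, each two-cell entry satisfies
\[
\E\,\big|\ev{P^{(i)}Q^{(j)}}-\ev{P^{(i)}}\ev{Q^{(j)}}\big|\le\frac{k^2}{2N}.
\]
So for some choice, these differences sum to at most $\xi$. The diagonal blocks of $\Gamma$ on the chosen copies have norm at most one, and they define a product Gaussian state for $\T$. Its error exceeds that of the given state by at most $\xi$.
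\end{proof}

\subsection{\NP-hardness of \textsf{Gaussian Consistency} (4-body correlators)}

\begin{proof}[Proof of Theorem~\ref{th:every}]
We reduce from $2$-colouring of $3$-uniform hypergraphs. Each cell is one mode. A product Gaussian state is then an arbitrary choice of magnetizations $m_a=\ev{Z_a}\in[-1,1]$. We use three types of entries $(Z_aZ_b,y)$, which we view as edges between modes:
\[
\begin{array}{l|c|c}
\text{type}&\text{label }y&\text{values of }m_am_b\text{ with error at most }\eps\\\hline
\text{lower}&c+\eps&[c,\;c+2\eps]\\
\text{upper}&c^2-\eps&[c^2-2\eps,\;c^2]\\
\text{wire}&c^2+\eps&[c^2,\;c^2+2\eps]
\end{array}
\]
All labels lie in $(-1,1)$. Also $c\le1/4$ and $c+c^2\le2\eps$. Write $(1-\eps-c^2)/2=j/\ell$ with integers $1\le j<\ell$. A \emph{wire} is a path of $\ell$ wire edges whose interior modes are new.

Create one mode for each vertex. For each hyperedge $\{u,v,w\}$, create a path on six new modes $a_1,\dots,a_6$. Its edges have types lower, upper, lower, upper, lower, in this order. Add wires from $u$ to $a_2$, from $v$ to $a_3$, and from $w$ to $a_5$. Call this training set $\T$. Within one such path, write $m_i$ for $m_{a_i}$.

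\paragraph{Completeness:} Let $\chi$ be a valid colouring with values $\pm1$. Give each vertex $u$, and the interior modes of its wires, magnetization $c\chi_u$. Give $m_1,\dots,m_6$ the signs $\chi_u,\chi_u,\chi_v,\chi_v,\chi_w,\chi_w$.

If $\chi_u\ne\chi_v$, use the moduli $(1,c,1,c,c,1)$. The products along the path are then $c,-c,c,\pm c^2,c$. Otherwise $\chi_v\ne\chi_w$, and we use $(1,c,c,1,c,1)$. The products are then $c,\pm c^2,c,-c,c$. Each product on a wire edge is $c^2$ or $c$. All these values lie in the required intervals, so $\opt_\times(\T)\le\eps$.

\paragraph{Soundness:} Suppose that a product Gaussian state has error at most $\eps+c^2/2$. Then products on wire edges are positive, products on lower edges are at least $c-c^2/2\ge7c/8$, and products on upper edges are at most $3c^2/2$. Colour each vertex by the sign of its magnetization.

If $\{u,v,w\}$ were monochromatic, then $m_2,m_3,m_4,m_5$ would have the same sign. The first and last edges of the path give $|m_2|,|m_5|\ge7c/8$. Hence
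\[
\frac{343}{512}c^3\le|m_2|\,(m_3m_4)\,|m_5|=(m_2m_3)(m_4m_5)\le\frac94c^4\le\frac9{16}c^3,
\]
which is false. So $\opt_\times(\T)>\eps+c^2/2$ when there is no valid colouring.

\paragraph{Physicality:} For every hypergraph we construct random spins $Z_a=\pm1$ that fit $\T$ exactly. Set all vertex spins to $+1$. On each six-mode path, set the first spin to $+1$, and choose the five edge products independently with means equal to their labels.

Both ends of each wire are now fixed. This prescribes the parity of the number of sign changes along it. If that is the parity of $j$, use $j$ sign changes. Otherwise use $j-1$ or $j+1$, each with probability $1/2$. Place them on a uniformly random set of edges of the wire. Each wire edge then has mean product $1-2j/\ell=\eps+c^2$. The result is a mixture of occupation basis states, which are product Gaussian states.

Lemma~\ref{le:rep} with $\xi=c^2/4$ completes the proof.
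\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}(a)]
We reduce from graph $3$-colouring. Each vertex $u$ is a cell of two modes, with local Majorana indices $1,2,3,4$. The three perfect matchings of these indices serve as the colours. They correspond to the three terms of
\begin{equation}\label{eq:pf4}
\ev{M^u_{1234}}=\Gamma^u_{12}\Gamma^u_{34}-\Gamma^u_{13}\Gamma^u_{24}+\Gamma^u_{14}\Gamma^u_{23}.
\end{equation}
For each vertex, $\T$ contains $(M^u_{1234},1)$. For each edge $uv$, it contains $(M^u_pM^v_q,0)$ for all pairs $p,q$, equal or not, that belong to the same matching.

\paragraph{Completeness:} Given a proper colouring, let $\Gamma^u$ be supported on the matching that colours $u$. Choose its entries $\pm1$ so that \eqref{eq:pf4} equals one. This product Gaussian state has error zero.

\paragraph{Soundness:} Suppose that a product Gaussian state has error below $1/4$. At each vertex, \eqref{eq:pf4} exceeds $3/4$, so one of its terms exceeds $1/4$. Hence $|\Gamma^u_p|>1/2$ for some pair $p$. Colour $u$ by the matching that contains $p$. Adjacent vertices of equal colour would give an entry with label $0$ and expectation of modulus above $1/4$. So the colouring is proper. Thus $\opt_\times(\T)\ge1/4$ in the NO case.

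\paragraph{Physicality:} Put each cell independently in $|00\rangle$ or $|11\rangle$ with equal probability. Then $\ev{M^u_{1234}}=1$ and all other tests have mean zero.

Now apply Lemma~\ref{le:rep} with $\xi<1/4-\eps$.
\end{proof}

\subsection{Hardness against arbitrary states ($k$-body correlators)}\label{sec:lc}

Fix $\eps\in[0,1)$ and put
\[
\theta=1-\eps,\qquad L=2\lceil4/\theta\rceil,\qquad\mu=1-2/L\ge1-\theta/4 .
\]
Let $G$ be a Label Cover instance. For each vertex $w$ and symbol $a\in[R]$, take a block of modes $(w,a,j)$ with $j\in[L]$. Its parity is $B_{w,a}=\prod_jZ_{w,a,j}$. For each edge $e=(u,v)$, bit $\alpha\in\{0,1\}$, set $A\subseteq[R]$ and map $h:[R]\to[L]$, define
\begin{equation}\label{eq:test}
P_{e,\alpha,A,h}=\Big(-\prod_{a\in[R]}B_{u,a}\Big)^{\alpha}\cdot\prod_{b\in A}\Big(B_{v,b}\prod_{a\in\pi_e^{-1}(b)}B_{u,a}\Big)\cdot\prod_{a\in[R]}Z_{u,a,h(a)} .
\end{equation}
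This is a $Z$-string of weight at most $4RL$. It is not a multiple of the identity, since it acts on $1$ or $L-1$ modes of each block of $u$. Let $\T_G$ list all these tests, each with label $\mu$. For constant $R$ and $L$, it has $O(|E|)$ entries. Let $H$ be the average of its tests.

For an assignment $x$, let $\psi_x$ be the Slater determinant with one particle per vertex $w$. The orbital of this particle is the uniform superposition of the modes in block $(w,x_w)$.

\begin{lemma}[Completeness]\label{le:comp}
For every assignment $x$, each test of $\T_G$ has expectation $\pm\mu$ in $\psi_x$. If $x$ satisfies all edges, each expectation is $+\mu$.
\end{lemma}

\begin{proof}
The state $\psi_x$ is an eigenvector of each $B_{w,a}$, with eigenvalue $-1$ exactly when $a=x_w$. So the first factor of \eqref{eq:test} acts as $+1$. The second acts as a sign, which is $+1$ if $\pi_e(x_u)=x_v$. The third equals $-1$ exactly when the particle of $u$ occupies mode $(u,x_u,h(x_u))$. This has probability $1/L$.
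\end{proof}

We state soundness in a refined form, which is needed in Section~\ref{sec:learners}. We identify diagonal operators with functions of the occupation pattern $z$. Let $O_w=O_w(z)$ be the set of symbols $a$ such that block $(w,a)$ holds an odd number of particles. For $\Lambda\subseteq[R]$, define
\[
K_\Lambda(z)=\E_{e=(u,v)}\Big[\mu^{|O_u|}\;\mathbf 1\big\{\emptyset\ne O_v\cap\Lambda\subseteq\pi_e(O_u)\big\}\Big].
\]
Let $\val_\Lambda(G)$ be the maximum, over assignments $x$, of the fraction of edges $e=(u,v)$ with $\pi_e(x_u)=x_v\in\Lambda$.

\begin{lemma}[Soundness]\label{le:sound}
For every $z$ and $\Lambda$,
\[
|H(z)|\le K_\Lambda(z)+K_{[R]\setminus\Lambda}(z)\qquad\text{and}\qquad K_\Lambda(z)\le L\val_\Lambda(G).
\]
In particular, $\|H\|\le L\val(G)$.
\end{lemma}

\begin{proof}
Fix $z$ and $e=(u,v)$. The three factors of \eqref{eq:test} can be averaged independently.
\begin{itemize}
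\item The average over $\alpha$ is $1$ if $|O_u|$ is odd, and $0$ otherwise.
\item The average over $A$ is $1$ if $O_v$ is exactly the set of symbols with an odd number of preimages in $O_u$, and $0$ otherwise.
\item The average over $h$ is $\prod_a(1-2n_a/L)$, where $n_a$ counts the particles in block $(u,a)$. Since $L$ is even, an odd $n_a$ lies between $1$ and $L-1$. So this product has modulus at most $\mu^{|O_u|}$.
\end{itemize}
If the first two averages equal $1$, then $|O_v|$ is odd and $O_v\subseteq\pi_e(O_u)$. In particular $O_v$ meets $\Lambda$ or its complement. This proves the first inequality.

For the second, choose $x_u$ uniformly from $O_u$ for each $u\in U$. For each $v\in V$, fix some $x_v\in O_v\cap\Lambda$. Use arbitrary symbols where these sets are empty. An edge whose indicator in $K_\Lambda$ equals one has $\pi_e(x_u)=x_v\in\Lambda$ with probability at least $1/|O_u|$. For $t\ge1$ we have $t\mu^t\le\sum_{i\ge0}\mu^i\le L$, so $1/|O_u|\ge\mu^{|O_u|}/L$. Averaging over the edges gives $\val_\Lambda(G)\ge K_\Lambda(z)/L$.

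The bound on $\|H\|$ is the case $\Lambda=[R]$, since $H$ is diagonal and $K_\emptyset=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}(b)]
Apply Lemma~\ref{le:lc} with $s=\theta/(8L)$. Since $L\le10/\theta$ and $R\le s^{-C_0}$, we can fix the absolute constant $C$ so that $8RL\le k(\eps)$. If $\val(G)=1$, a Slater determinant fits $\T_G$ exactly by Lemma~\ref{le:comp}. If $\val(G)\le s$, then $\|H\|\le\theta/8$, and every state satisfies
\[
\err(\sigma)\ge\mu-\ev H_\sigma\ge1-3\theta/8>\eps.\qedhere
\]
\end{proof}

\subsection{Physicality of the data ($k$-body correlators)}

The NO instances just constructed come from no state, so they violate the promise of \textsf{Gaussian Consistency}. We repair this with a chain of modes. A mixture can reverse the sign of the last magnetization in the chain, but a product state cannot.

\begin{proof}[Proof of Theorem~\ref{th:exact}(b)]
Keep $G$ and the parameters of the preceding proof. All modes of $\T_G$ together form one cell. Add $L-1$ single-mode cells, with parities $Y_1,\dots,Y_{L-1}$. Fix an arbitrary assignment $x^0$. Call a test $P$ of $\T_G$ \emph{flipped} if its expectation in $\psi_{x^0}$ is $-\mu$. This sign can be read off from \eqref{eq:test}. Let $\T$ consist of
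\begin{align*}
&(Y_1,\mu),&&(Y_iY_{i+1},\mu)\quad\text{for }1\le i\le L-2,\\
&(P,\mu)\quad\text{for }P\text{ not flipped},&&(PY_{L-1},\mu^2)\quad\text{for }P\text{ flipped}.
\end{align*}
This training set is cellular and has weight at most $4RL+2\le k(\eps)$.

\paragraph{Completeness:} Let $x$ satisfy all edges. Take $\psi_x$ on the large cell. Set $\ev{Y_i}=\mu$ for odd $i$ and $\ev{Y_i}=1$ for even $i$. Since $L-1$ is odd, this product Gaussian state fits $\T$ exactly.

\paragraph{Soundness:} Let $\val(G)\le s$, and suppose that a product Gaussian state has error below $\mu^2-\theta/8$. This is less than $\mu$, so $\ev{Y_1}>0$ and $\ev{Y_i}\ev{Y_{i+1}}>0$ for all $i$. Hence $0<\ev{Y_{L-1}}\le1$. The remaining entries then give $\ev P>\theta/8$ for every test of $\T_G$, flipped or not. This contradicts $\|H\|\le\theta/8$. Therefore $\opt_\times(\T)\ge\mu^2-\theta/8\ge1-5\theta/8$.

\paragraph{Physicality:} Take $\psi_{x^0}$ on the large cell. Choose $J\in[L]$ uniformly, and set $Y_i=+1$ for $i<J$ and $Y_i=-1$ for $i\ge J$. Each of $Y_1$ and $Y_iY_{i+1}$ equals $-1$ for exactly one value of $J$, so it has mean $\mu$. The last spin equals $+1$ only for $J=L$, so it has mean $-\mu$. A flipped test therefore has $\ev{PY_{L-1}}=\mu^2$. This mixture fits $\T$ exactly, for every $G$.

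Lemma~\ref{le:rep} with $\xi=\theta/4$ completes the proof.
\end{proof}

\subsection{Hardness against arbitrary states (4-body correlators)}

At weight four, we obtain soundness from the bound $\|\Gamma\|\le1$, which holds for every state.

\begin{lemma}\label{le:four}
From a formula $\varphi$ with three literals per clause, one can compute in polynomial time a training set $\T_\varphi$ of weight at most $4$ with the following properties. Its modes include one for each variable, with $Z=+1$ meaning true. If $\varphi$ is satisfiable, then $\opt_{\rm G}(\T_\varphi)=0$. For every state $\sigma$, the assignment obtained by measuring the variable modes violates each clause with probability at most $42\err(\sigma)$.
\end{lemma}

\begin{proof}
We start with the usual reduction to the one-in-three problem of Schaefer~\cite{Sch78}. For a clause $\ell_1\vee\ell_2\vee\ell_3$, take new variables $f_1,\dots,f_4$, and require exactly one true literal in each of the triples
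\[
(\neg\ell_1,f_1,f_2),\qquad(f_2,\ell_2,f_3),\qquad(f_3,f_4,\neg\ell_3).
\]
The new variables can be set to meet these requirements exactly when the clause is true. Give every variable, old or new, a mode. Each literal is then an operator $\pm Z$ that equals $+1$ when the literal is true.

For a triple with literal operators $t=(t_1,t_2,t_3)$, consider the two matrices
\[
\Omega^{(1)}(t)=\frac15\begin{pmatrix}3t_1&4t_2\\4t_3&-3\end{pmatrix},\qquad
\Omega^{(2)}(t)=\frac12\begin{pmatrix}t_1&t_2&t_3&1\\1&1&1&1\end{pmatrix}.
\]
For each of them, take a new Majorana operator $\gamma_p$ for every row and $\gamma_q$ for every column. Write the entry in position $(p,q)$ as $y_{pq}t_{pq}$, where $y_{pq}>0$ is a number and $t_{pq}$ is a literal operator or $\pm1$. Add the test $P_{pq}=t_{pq}(-i\gamma_p\gamma_q)$ with label $y_{pq}$.

For $t\in\{\pm1\}^3$, both matrices have rows of unit length. If the two rows have inner product $g$, the trace norm is $\sqrt{1+g}+\sqrt{1-g}\le2$. There are three cases.
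\begin{itemize}
\item If exactly one literal is true, both matrices have orthonormal rows.
\item If zero or two are true, then $\Omega^{(1)}$ has $g=\pm24/25$ and trace norm $8/5$.
\item If all three are true, then $\Omega^{(2)}$ has $g=1$ and trace norm $\sqrt2$.
\end{itemize}

\paragraph{Completeness:} Put the variable modes in a basis state that satisfies all triples. On the Majorana operators of each matrix $\Omega$, use the correlation block $\left(\begin{smallmatrix}0&\Omega\\-\Omega^T&0\end{smallmatrix}\right)$. It has norm one because $\Omega$ has orthonormal rows. The direct sum of all blocks defines a Gaussian state with $\ev{P_{pq}}=t_{pq}\Omega_{pq}=y_{pq}$.

\paragraph{Soundness:} Let $\sigma$ be any state and put $\eta=\err(\sigma)$. All tests commute with the parities of the variable modes, so measuring these modes leaves the expectations unchanged. Fix one matrix $\Omega$. Given the outcome, the matrix with entries $\ev{-i\gamma_p\gamma_q}$ is a submatrix of a correlation matrix, so it has norm at most one. Since $\sum y_{pq}^2=2$, the duality of the operator and trace norms gives
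\[
2-\eta\sum_{p,q}y_{pq}\le\sum_{p,q}y_{pq}\ev{P_{pq}}_\sigma\le\E\,\|\Omega(t)\|_1 .
\]
The labels sum to $14/5$ for $\Omega^{(1)}$ and to $4$ for $\Omega^{(2)}$. Therefore
\[
\Pr[\text{zero or two true}]\le\frac{14/5}{2-8/5}\,\eta=7\eta,\qquad
\Pr[\text{three true}]\le\frac{4}{2-\sqrt2}\,\eta\le7\eta .
\]
Each triple fails with probability at most $14\eta$. A violated clause makes one of its three triples fail, which gives the bound $42\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}(a)]
Apply Lemma~\ref{le:four} to the formulas of Lemma~\ref{le:sat}. In the NO case, every state has $42\err(\sigma)\ge1/9$. Hence $\opt(\T_\varphi)\ge1/378>1/400$.
\end{proof}

\subsection{Hardness of proper and improper PAC-learning}\label{sec:learners}

Theorem~\ref{th:any} does not rule out improper learners by itself. On a NO instance, a learner might return a string that describes no state, while its evaluator repeats the labels. Lemma~\ref{le:select} avoids this, because it relies on the learner only when the data are Gaussian.

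\begin{proof}[Proof of Corollary~\ref{cor:learn}]
\textbf{(i)} Run the proper learner, up to its time bound, on an instance from Theorem~\ref{th:exact}(a). Accept if it returns a valid correlation matrix with error at most $\eps$. Both conditions can be checked in polynomial time, the second by Wick's theorem.

In the remaining parts we are given two formulas, indexed by $i\in\{0,1\}$, of which exactly one is satisfiable. By Lemma~\ref{le:select}, it suffices to name that one.

\medskip\noindent\textbf{(ii)} Convert the formulas to gap instances $\varphi_0,\varphi_1$ by Lemma~\ref{le:sat}. Take a new Boolean variable $b$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\varphi_i$, take a new variable $f$ and form the clauses
\[
\ell_1\vee\ell_2\vee f,\qquad\neg f\vee\ell_3\vee(b\ne i).
\]
The conjunction $\varphi$ of all these clauses is satisfiable. So on $\T_\varphi$ the learner returns a state with error at most $1/2000$. Consider measuring its variable modes. For each clause of $\varphi_i$, the event that $b=i$ and the clause is violated has probability at most $84/2000$, by Lemma~\ref{le:four}. If $\varphi_i$ is the unsatisfiable formula, averaging over its clauses gives $\Pr[b=i]\le9\cdot84/2000<0.4$. Evaluating $\ev{Z_b}$ to precision $0.1$ therefore reveals the satisfiable formula.

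\medskip\noindent\textbf{(iii)} Take $\theta,L,\mu$ as in Section~\ref{sec:lc}, and $s=\theta/(8L)$. Convert the formulas to Label Cover instances $G_i=(U_i,V_i,E_i)$ by Lemma~\ref{le:lc}. Define an instance $G$ with vertex sets $U_0\times U_1$ and $V_0\times V_1$, and edge set $E_0\times E_1$. Its alphabet is $\Lambda_0\cup\Lambda_1$ with $\Lambda_i=\{i\}\times[R]$, and its maps are
\[
\pi_{(e_0,e_1)}(i,a)=(i,\pi_{e_i}(a)).
\]
A satisfying assignment of either $G_i$ gives one of $G$. So $\val(G)=1$ and $\opt_{\rm G}(\T_G)=0$.

We also have $\val_{\Lambda_i}(G)\le\val(G_i)$. Indeed, for each fixed $e_{1-i}$, the edges $(e_0,e_1)$ form a copy of $G_i$. On this copy, the symbols from $\Lambda_i$ define a partial assignment of $G_i$. By Lemma~\ref{le:sound},
\begin{equation}\label{eq:two}
|H|\le K_{\Lambda_0}+K_{\Lambda_1},\qquad\text{and}\qquad K_{\Lambda_i}\le Ls\ \text{ if formula $i$ is unsatisfiable.}
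\end{equation}

Run the learner on $\T_G$, which has weight at most $8RL\le k(\eps)$. Its hypothesis $\sigma$ satisfies $\ev H_\sigma\ge\mu-\eps\ge3\theta/4$. By \eqref{eq:two}, $\ev{K_{\Lambda_i}}_\sigma$ is at most $\theta/8$ for the unsatisfiable formula and at least $5\theta/8$ for the other.

Each edge term of $K_{\Lambda_i}$ is a $[0,1]$-valued function of $4RL$ occupation numbers. Its Fourier expansion consists of a constant term and a constant number of $Z$-strings of weight at most $8RL$, with coefficients in $[-1,1]$. So the evaluator yields both expectations to precision $\theta/8$ in polynomial time. The larger one names the satisfiable formula.

\medskip\noindent\textbf{(iv)} Keep $\theta,L,\mu$. The function $g(t)=\max\{-1,\min\{1,4t/(3\theta)\}\}$ is odd and continuous. By the Weierstrass theorem, some odd polynomial $q(t)=\sum_rq_rt^r$ is within $\delta$ of $g$ on $[-1,1]$. Put $\tau=\delta/\sum_r|q_r|$. Construct $G$ as in (iii), but with $s=\min\{1/2,\tau/(4L)\}$. The weight $k=8RL$ is still a constant.

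Give the weak learner uniformly random entries of $\T_G$. These are valid samples from a Gaussian state. Suppose that it succeeds, with hypothesis $\sigma$, and let $X=\ev P_\sigma$ for a uniformly random test $P$ of $\T_G$. Then $X\ge3\theta/4$ with probability at least $\frac12+\delta$. Hence $\E g(X)\ge2\delta$ and $\E q(X)\ge\delta$. So $|\E X^r|\ge\tau$ for some odd $r\le\deg q$.

Let $\sigma_r$ be the diagonal state whose occupation pattern is the bitwise sum modulo two of $r$ independent occupation measurements of $\sigma$. For odd $r$, every $Z$-string $P$, with either sign, satisfies $\ev P_{\sigma_r}=\ev P_\sigma^r$. In particular $\ev H_{\sigma_r}=\E X^r$. By \eqref{eq:two}, the quantity
\[
\max_{r\text{ odd},\ r\le\deg q}\ \ev{K_{\Lambda_i}}_{\sigma_r}
\]
is at most $\tau/4$ for the unsatisfiable formula and at least $3\tau/4$ for the other. We estimate it to precision $\tau/8$ as in (iii), using $r$-th powers of the evaluator's answers. This names the satisfiable formula with probability at least $2/3$.
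\end{proof}

\subsection{An algorithm for bounded weight}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Move all signs into the labels. The entries are then $(M_S,y_S)$ with $y_S=\Pf(\Gamma_S)$, for an unknown correlation matrix $\Gamma$. Put $\eta=1/(64k)$, and call a listed set $S$ \emph{heavy} if $|y_S|>1-\eta$. Partition the union of the heavy sets into \emph{atoms}: two indices share an atom if they lie in exactly the same heavy sets. We first show that the signs of the heavy labels factorize over the atoms.

Let $S$ be heavy, and let $\lambda_1,\dots,\lambda_{|S|/2}\le1$ be the singular values of $\Gamma_S$, one from each pair. Their product is $|y_S|$, so each exceeds $1/2$. The rows of $\Gamma$ have norm at most one, so in the Frobenius norm
\begin{equation}\label{eq:cut}
\|\Gamma_{S,S^c}\|_F^2\le|S|-\|\Gamma_S\|_F^2=2\sum_j(1-\lambda_j^2)\le4\ln\frac1{|y_S|}\le8\eta .
\end{equation}
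Write $\Gamma_S=D+F$, where $D$ keeps the entries within atoms. The set $S$ is a union of at most $k$ atoms. At most $k-1$ heavy sets suffice to separate them all, since we can choose each new set to split a current part. Every nonzero entry of $F$ crosses the boundary of one of these sets. So \eqref{eq:cut} gives $\|F\|_F^2\le2k\cdot8\eta=1/4$.

It follows that $\Gamma_S-tF$ is invertible for all $t\in[0,1]$. Its Pfaffian therefore keeps its sign, and $D$ is invertible. So each atom $A\subseteq S$ has even size and $\Pf(\Gamma_A)\ne0$. The signs $\omega_A=\sgn\Pf(\Gamma_A)$ solve the equations
\begin{equation}\label{eq:lin}
\kappa_S\prod_{A\subseteq S}\omega_A=\sgn y_S\qquad\text{for all heavy }S,
\end{equation}
where $\kappa_S$ is the sign of the permutation that sorts $S$ into atoms.

The algorithm computes the atoms and finds any solution $\omega$ of \eqref{eq:lin} by elimination over $\mathbb F_2$. On each atom it takes an antisymmetric signed perfect-matching matrix with Pfaffian $\omega_A$. Let $J$ be the direct sum of these matrices, padded with zeros, and let $\rho_J$ be the Gaussian state with correlation matrix $J$. Then $\ev{M_S}_{\rho_J}=\sgn y_S$ for every heavy $S$.

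The improper learner returns
\[
\sigma=\Big(1-\frac\eta2\Big)\frac{I}{2^n}+\frac\eta2\,\rho_J ,
\]
which can be evaluated by Wick's theorem. On a heavy entry the error is $|y_S|-\eta/2\le1-\eta/2$. On any other entry it is at most $(1-\eta)+\eta/2$. Hence $\err(\sigma)\le1-1/(128k)$.

The proper learner returns the correlation matrix $(\eta/2)J$. All its correlators have modulus at most $\eta/2$. The heavy ones have the correct sign and modulus at least $(\eta/2)^{k/2}$. So its error is at most $1-(128k)^{-k/2}$.
\end{proof}

\begin{thebibliography}{ALMSS98}

\bibitem[Aar07]{Aar07} S.~Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A} 463:3089--3114, 2007.

\bibitem[ALMSS98]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45:501--555, 1998.

\bibitem[BC90]{BC90} S.~L. Braunstein and C.~M. Caves. Wringing out better Bell inequalities. \emph{Ann. Phys.} 202:22--56, 1990.

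\bibitem[BG22]{BG22} A.~Broadbent and A.~B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{SIAM J. Comput.} 51, 2022.

\bibitem[BH13]{BH16} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Product-state approximations to quantum ground states. arXiv:1310.0017, 2013.

\bibitem[BMEL24]{BMEL24} L.~Bittel, A.~A. Mele, J.~Eisert, and L.~Leone. Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography. arXiv:2409.17953, 2024.

\bibitem[BMEL25]{BMEL25} L.~Bittel, A.~A. Mele, J.~Eisert, and L.~Leone. PAC-learning of free-fermionic states is NP-hard. \emph{Quantum} 9:1665, 2025. arXiv:2404.03585.

\bibitem[CFR+26]{CFR26} G.~Crognaletti, J.~Favre, M.~Robbiano, et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529, 2026.

\bibitem[GJS76]{GJS76} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theor. Comput. Sci.} 1:237--267, 1976.

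\bibitem[GL21]{GL22} A.~Gollakota and D.~Liang. On the hardness of PAC-learning stabilizer states with noise. arXiv:2102.05174, 2021.

\bibitem[H{\aa}s01]{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48:798--859, 2001.

\bibitem[Kit06]{Kit06} A.~Kitaev. Anyons in an exactly solved model and beyond. \emph{Ann. Phys.} 321:2--111, 2006.

\bibitem[KMD26]{KMD26} A.~Kurkin, R.~Molteni, and V.~Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.

\bibitem[KRR+26]{KRR26} G.~Karaiskos, A.~Raza, D.~Rudolph, D.~E. Koh, and S.~Gharibian. Verification complexity and extension of classical shadows. arXiv:2609.40107, 2026.

\bibitem[KZE24]{KZE24} C.~Krumnow, Z.~Zimbor\'as, and J.~Eisert. Extendibility of fermionic states and rigorous ground state approximations of interacting fermionic systems. arXiv:2410.08322, 2024.

\bibitem[LCV07]{LCV07} Y.-K. Liu, M.~Christandl, and F.~Verstraete. Quantum computational complexity of the $N$-representability problem: QMA complete. \emph{Phys. Rev. Lett.} 98:110503, 2007.

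\bibitem[Lov73]{Lov73} L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12, 1973.

\bibitem[Nie23]{Nie23} A.~Nietner. Free fermion distributions are hard to learn. arXiv:2306.04731, 2023.

\bibitem[PZD26]{PZD26} N.~Paul, H.~Zhao, and D.~D. Dai. Learning the closest Slater determinant. arXiv:2607.20623, 2026.

\bibitem[Raz98]{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27:763--803, 1998.

\bibitem[Roc18]{Roc18} A.~Rocchetto. Stabiliser states are efficiently PAC-learnable. \emph{Quantum Inf. Comput.} 18, 2018. arXiv:1705.00345.

\bibitem[Sch78]{Sch78} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. 10th STOC}, 216--226, 1978.

\bibitem[Sel79]{Sel79} A.~L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Math. Systems Theory} 13:55--65, 1979.

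\bibitem[ST22]{ST22} J.~Surace and L.~Tagliacozzo. Fermionic Gaussian states: an introduction to numerical approaches. \emph{SciPost Phys. Lect. Notes} 54, 2022.

\bibitem[Yog19]{Yog19} M.~Yoganathan. A condition under which classical simulability implies efficient state learnability. arXiv:1907.08163, 2019.

\end{thebibliography}
\end{document}
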